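\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\KS}{K_{\mathcal S}}
\newcommand{\lS}{\lambda_{\mathcal S}}

\title{Asymptotically Exact Limits on Space--Time Information Exchange
in Stationary Linear Gaussian Systems:\\
From Equilibrium to the Measurement-Count Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

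\begin{document}
\maketitle

\begin{abstract}
A few sensors recorded over time can be as informative about a dynamical state
as a larger array read once. This work determines how large the replaced array
can be when the time irreversibility of the dynamics is limited. The setting is
a stationary discrete-time linear Gaussian system with nonsingular noise, $m$
linear sensors of any accuracy, a history of $L$ samples, and entropy
production at most $\sigma$ per step. A state direction is resolved when the
history explains at least a fraction $\theta\in(0,1)$ of its variance. For fixed
$m$ and $\theta$, the largest possible dimension of a resolved subspace is
shown to be
\[
(1+o(1))\,m\left[
L\,\Phi\!\left(\frac{\sigma\log(1/\theta)}{mL^{2}}\right)
+\frac{\log L}{\delta(\theta)}\right]
\qquad (L\to\infty),
\]
uniformly in $\sigma\geq0$. The function $\Phi$ has an elementary
parametrization, and $\delta$ is given by a ratio of elliptic integrals. The
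upper bound needs no normality, spectral gap, or limit on the state dimension,
and explicit systems attain it. Inverting the formula gives the shortest
history that can replace an array with $N$ directions of a given strength, as
$N\to\infty$. At equilibrium this length is $\exp[(\delta+o(1))N/m]$. The
measurement count $N/m$ is asymptotically attainable exactly when the entropy
budget reaches $(1-o(1))N^{2}/[m\log(1/\theta)]$.
\end{abstract}

\section{Introduction}

Reconstruction from sparse sensors relies on the dynamics to bring unmeasured
parts of a state into view. Reza and Faraji \cite{RezaFaraji} made this
substitution of time for space quantitative. They assign a prior-whitened
information operator $K_L$ to a history of $L$ samples from $m$ sensors, and an
operator $\KS$ to a spatial reference array. The exchange length $L_\alpha$ is
the first $L$ for which
\begin{equation}
K_L\succeq\alpha\KS,\qquad \alpha\in(0,1].
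\label{eq:exchange}
\end{equation}
Their general lower bounds on $L_\alpha$ are linear in the size of the
reference. The simplest is the count $mL\geq\rank\KS$, which cyclic advection
attains. For stochastic systems they also obtain a sufficient length from a
convergence rate of the Riccati recursion.

Advection has a preferred direction of time, whereas a diffusing field in
thermal equilibrium has none. In a stochastic system the difference is measured
by the entropy production. The count bound does not involve this quantity, and
so cannot say whether sustained irreversible motion is necessary for efficient
exchange, or how much of it is needed.

Two lines of earlier work bear on this issue. The first concerns eigenvalue
decay for Lyapunov and Riccati equations with low-rank data. Penzl
\cite{Penzl} treated symmetric coefficients by rational approximation, and
Beckermann and Townsend \cite{BT} developed the bounds in terms of Zolotarev
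numbers. Extensions use numerical ranges or unitary dilations for non-normal
coefficients \cite{BES,CKS} and cover Riccati equations
\cite{Stillfjord,MasseiSaluzzi}. These estimates depend on where the spectrum
or numerical range lies. The second line is the thermodynamics of linear
systems. It supplies balance laws for entropy and information in the
Kalman--Bucy filter \cite{MitterNewton,HorowitzSandberg} and a decomposition of
entropy production over oscillatory modes \cite{Sekizawa}. Those results do not
count the directions that a finite history resolves. The question considered
here combines the two viewpoints:

\emph{Among all stationary linear Gaussian systems with a given entropy
production, how many spatial sensors can $m$ temporal sensors replace within
$L$ samples, and what is the shortest history that can replace a given array?}

Suppose that $\KS$ has $N$ eigenvalues of size at least $\lS>0$, and put
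\begin{equation}
\theta=\frac{\alpha\lS}{1+\alpha\lS},\qquad
\Lambda=\log\frac1\theta,\qquad
\delta=\pi\,\frac{\mathsf K(\theta)}{\mathsf K(\sqrt{1-\theta^2})},
\label{eq:constants}
\end{equation}
where $\mathsf K(k)$ is the complete elliptic integral of the first kind with
modulus $k$. Define $\Phi$ by
\begin{equation}
\Phi\!\left(\frac{2\beta-\sin2\beta}{2\pi}\right)=\frac{\beta+\sin\beta}{\pi}
\quad(0\leq\beta\leq\pi),\qquad \Phi(y)=1\quad(y\geq1).
\label{eq:Phi}
\end{equation}
For fixed $m$ and $\theta$, and entropy production at most $\sigma$ per step,
the largest $N/m$ compatible with Eq.~\ref{eq:exchange} turns out to be
asymptotic, as $L\to\infty$, to the \emph{exchange ratio}
\begin{equation}
\mathcal R(L,\sigma/m)
=L\,\Phi\!\left(\frac{\Lambda\sigma}{mL^2}\right)+\frac{\log L}{\delta}.
\label{eq:ratio}
\end{equation}
The first term counts directions separated by their oscillation frequencies.
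The second counts directions separated by their relaxation rates.

The contributions are the following: \textbf{(i)} every system with nonsingular
noise is shown to satisfy $N\leq(1+\eps)m\mathcal R+c_\eps m\log(2m)$, where
$c_\eps$ depends only on $\theta$ and $\eps$ (Theorem~\ref{thm:upper});
\textbf{(ii)} systems are constructed that replace a full-state array whenever
$N\leq(1-\eps)m\mathcal R-c_\eps m$ (Theorem~\ref{thm:lower}); and
\textbf{(iii)} for fixed $m$, the shortest exchange length is found at
equilibrium, under weak driving, and in the approach to the count bound
(Corollary~\ref{cor:length}).

The constant $\delta$ comes from Zolotarev's problem. For a symmetric propagator
with spectrum in $[-1+1/L,1-1/L]$, the logarithmic term is an upper bound by the
method of \cite{Penzl,BT}, and their rational-function argument is used below.
To our knowledge, the published literature contains neither the function
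$\Phi$ nor the fact that the two terms add to give the exact finite-history
limit without any spectral hypothesis.

\section{Setting and mathematical background}

This section fixes the model and records the properties of $\Phi$ and $\delta$
that the proofs use.

\paragraph{Stochastic model and resolved directions.}
As in \cite[Sec.~6]{RezaFaraji}, a \emph{system} is a stationary, centered
process
\[
X_{k+1}=AX_k+W_k,\qquad Y_k=CX_k+V_k,\qquad
X_k\in\mathbb R^r,\quad Y_k\in\mathbb R^m,
\]
with $A$ stable and with independent white Gaussian noises of covariances
$Q\succ0$ and $R\succ0$. The state is whitened, so that its covariance is $I$.
Then $Q=I-AA^\T$ and $\norm A<1$. With
$P_L=\operatorname{Cov}(X_0\mid Y_{-L+1:0})$, the information operator is
$K_L=P_L^{-1}-I$. The conditional mean of $X_0$ has covariance
\[
\Gamma_L=I-P_L=K_L(I+K_L)^{-1}.
\]
Let $N_\theta$ be the number of eigenvalues of $\Gamma_L$ that are at least
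$\theta$. Always $N_\theta\leq mL$. If Eq.~\ref{eq:exchange} holds and $\KS$
has $N$ eigenvalues at least $\lS$, then $N_\theta\geq N$. Conversely,
$\Gamma_L\succeq\theta I$ is Eq.~\ref{eq:exchange} for the full-state reference
$\KS=\lS I$.

\paragraph{Entropy production.}
Irreversibility is measured by the relative entropy
\[
\sigma=D_{\mathrm{KL}}\bigl(\operatorname{law}(X_0,X_1)\,\big\Vert\,
\operatorname{law}(X_1,X_0)\bigr).
\]
This is the entropy production per step when no state variable changes sign
under time reversal. It vanishes exactly when the whitened $A$ is symmetric,
which is the case called equilibrium here.

\paragraph{The transport function.}
Write $\avg g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For $0<s\leq1$
let
\[
v_s(\omega)=\min\{1,s^2/\sin^2\omega\},\qquad
\eta(s)=\avg{v_s},\qquad y(s)=2\avg{v_s^2\sin^2\omega}.
\]
Integration with $s=\sin(\beta/2)$ gives the two expressions in
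Eq.~\ref{eq:Phi}, so $\Phi(y(s))=\eta(s)$. From these expressions,
\begin{equation}
\frac{dy}{d\eta}=4s^2,\qquad
\frac{2s}{\pi}\leq\eta\leq\frac{4s}{\pi},\qquad
\frac{\pi^2}{12}\eta^3\leq y<2s^2\eta .
\label{eq:Phi-facts}
\end{equation}
In particular $\Phi$ is concave. Moreover $\Phi(y)\sim(12y/\pi^2)^{1/3}$ as
$y\to0$.

\paragraph{The equilibrium constant.}
The function $\vartheta(d)=\prod_{j\geq0}\tanh^4((j+\tfrac12)d)$ increases from
$0$ to $1$ on $(0,\infty)$. By Jacobi's product formula it is the complementary
modulus belonging to the nome $e^{-d}$, so $\vartheta(\delta)=\theta$
\cite[Secs.~20.5, 22.2]{DLMF}. It has two further descriptions:
\begin{equation}
\max_{t\in\mathbb R}\prod_{j\in\mathbb Z}\tanh^2(t-jd)=\vartheta(d),
\qquad
\frac{\min_\phi\sum_{j\in\mathbb Z}\sech(jd)e^{ij\phi}}
     {\max_\phi\sum_{j\in\mathbb Z}\sech(jd)e^{ij\phi}}=\vartheta(d).
\label{eq:elliptic}
\end{equation}
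The first holds because the product is log-concave and symmetric between
consecutive zeros. The second holds because the series is a positive multiple
of the Jacobi function $\operatorname{dn}$ at a rescaled argument
\cite[Eq.~22.11.3]{DLMF}, and $\operatorname{dn}$ has range $[\vartheta(d),1]$.

\paragraph{Conventions and standard tools.}
The letter $c$ denotes a constant depending only on $\theta$, and $c_\eps$ one
depending only on $\theta$ and $\eps$. Both may change from line to line. In
the proofs, $\eps$ is small in terms of $\theta$. The operator and Frobenius
norms are $\norm\cdot$ and $\norm\cdot_F$. Two classical results are used.
Klein's inequality states that $\tr h(M')\leq\tr h(M)+\tr[h'(M)(M'-M)]$ for
Hermitian $M,M'$ and concave differentiable $h$ \cite{Carlen}. By Sz.-Nagy's
theorem, the powers $A^k$, $k\geq0$, of a contraction are compressions of the
powers of one unitary operator \cite{Nagy}. Table~\ref{tab:notation} collects
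the recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring notation.}
\label{tab:notation}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Symbol & Meaning\\
\midrule
$\Delta=I-A^\T A$ & One-step dissipation, with $\norm x_\Delta=\norm{\Delta^{1/2}x}$\\
$J=(A-A^\T)/(2i)$ & Irreversible part of the propagator (Hermitian)\\
$f_a(z)=(z-a)/(1-\bar az)$ & Blaschke factor, $|a|<1$\\
$G_a=(I-\bar aA)^{-1}$ & Resolvent\\
$E_a=(1-|a|^2)G_a^*\Delta G_a$ & Dissipation localized at $a$, equal to $I-f_a(A)^*f_a(A)$\\
$\mathcal P_a(\omega)=(1-|a|^2)/|e^{i\omega}-a|^2$ & Poisson kernel\\
\bottomrule
\end{tabularx}
\end{table}

\section{Operator constraints on the resolved directions}
\label{sec:constraints}

This section assigns a frequency distribution to the resolved directions of an
arbitrary system. It then derives two local limits: one on their dissipation
per unit frequency, and one on their number per unit frequency. Here and in
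Section~\ref{sec:upper}, $\Gamma=\Gamma_L$ and $N=N_\theta$.

\begin{proposition}[Bounds implied by entropy production]
\label{prop:entropy}
Every system satisfies:
\begin{enumerate}[label=(\roman*),nosep]
\item $\norm{\Delta^{-1/2}J}_F^2\leq\sigma/2$, with equality if $A$ is normal;
\item $\Delta\preceq(2+4\sigma)Q$;
\item $\norm{A^kx}_\Delta^2\leq c(1+\sigma)\norm x_\Delta^2$ for
$0\leq k\leq\max\{1,1/\sigma\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The forward and backward transition laws are $\mathcal N(Ax,Q)$ and
$\mathcal N(A^\T x,\Delta)$. Since $\det Q=\det\Delta$,
\[
2\sigma=\bigl[\tr(\Delta^{-1}Q)-r\bigr]+4\norm{\Delta^{-1/2}J}_F^2 .
\]
The bracket is nonnegative by the arithmetic--geometric mean inequality, and it
vanishes for normal $A$. This proves (i).

Swapping the two coordinates shows that $A^\T$ has the same $\sigma$ as $A$. The
eigenvalues $\mu_j$ of $Q^{-1}\Delta$ have product one, and hence
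$\sum_j(\mu_j-1-\log\mu_j)\leq2\sigma$. Each term is nonnegative and
$\log\mu\leq\mu/2$, which gives (ii).

Because $A^\T QA=\Delta-\Delta^2$, part (ii) gives (iii) for $k\leq1$. It remains
to treat $\sigma\leq1$. Put $B=A^2$ and
$|x|^2=\norm x^2-\norm{Bx}^2=\norm x_\Delta^2+\norm{Ax}_\Delta^2$. For real
$x$, with $w=(B-I)x$, expansion gives
\[
|Bx|^2-|x|^2=2w^\T(B-B^\T)x-\norm{(I+B)w}^2 .
\]
By (i), $w^\T(I+B)w\geq\norm w^2-\norm{Jw}^2\geq\norm w^2/2$. The right-hand
side is therefore at most $4\norm{(B-B^\T)x}^2$. Since
$B-B^\T=2i(JA+A^\T J)$, part (i) bounds this by $16\sigma|x|^2$. Iteration gives
$\norm{A^kx}_\Delta^2\leq e^{8k\sigma}|x|^2$, and (iii) follows.
\end{proof}

Call a pair of real matrices $(B,\Omega)$ \emph{admissible} if $\norm B<1$,
$\Omega\succeq0$, and $\Omega\preceq B\Omega B^\T+Z$ for some $Z\succeq0$ of
rank at most $m$. Part (i) of the next statement is the rational-function
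argument of \cite{Penzl,BT}, and part (ii) is a trace version of it.

\begin{proposition}[Rank and trace inequalities]
\label{prop:trace}
The pair $(A,\Gamma)$ is admissible. Every admissible pair has the following
properties.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is a product of $k$ Blaschke factors, then
$\Omega\preceq f(B)\Omega f(B)^*+Z_f$ for some $Z_f\succeq0$ of rank at most
$mk$.
\item Let $E=I-f_a(B)^*f_a(B)$ and
$0\preceq D\preceq\Omega^{1/2}E\Omega^{1/2}$. Let $h\in C^1[0,\infty)$ be
nondecreasing with $h(0)=0$, and let $h(w)-\ell w^2/2$ be concave. Then
\[
\tr[h'(\Omega)D]\leq m\,h(\norm\Omega)+\tfrac{\ell}{2}\tr D^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The conditional mean of $X_1$ given $Y_{-L+1:0}$ has covariance $A\Gamma A^\T$.
Conditioning also on $Y_1$ adds a positive-semidefinite matrix of rank at most
$m$ and produces $\Gamma_{L+1}\succeq\Gamma$. Thus $(A,\Gamma)$ is admissible.
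Part (i) follows by iterating the identity
\[
\Omega-f_a(B)\Omega f_a(B)^*
=(1-|a|^2)(I-\bar aB)^{-1}(\Omega-B\Omega B^\T)(I-aB^\T)^{-1}.
\]
For (ii), the matrix $\Omega-\Omega^{1/2}E\Omega^{1/2}$ has the same eigenvalues
as $f_a(B)\Omega f_a(B)^*$. With eigenvalues in decreasing order, (i) and Weyl's
inequalities give $\lambda_j(\Omega-D)\geq\lambda_{j+m}(\Omega)$. Hence
$\tr h(\Omega)-\tr h(\Omega-D)\leq m\,h(\norm\Omega)$. Klein's inequality for
$h(w)-\ell w^2/2$ completes the proof.
\end{proof}

\subsection{Frequency distribution}

Let $\mathcal E$ be the spectral subspace of $\Gamma$ for eigenvalues at least
$\theta$. Negative powers of $\Gamma$ are taken on $\mathcal E$ and set to zero
on its complement. For real $x\in\mathcal E$ write
\[
U_x=\mathbb E\bigl[(\Gamma^{-1}x)^\T X_0\mid Y_{-L+1:0}\bigr]
=\sum_{k<L}u_k^\T Y_{-k},\qquad
b_k=C^\T u_k,\qquad b(z)=\sum_{k<L}b_kz^k .
\]
Then $\operatorname{Cov}(X_0,U_x)=x$ and
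$\operatorname{Var}U_x\leq\norm x^2/\theta$. The equations $b(1)=b(-1)=0$ impose
at most $2m$ linear conditions on $x$. Let $\Pi$ be the orthogonal projection
onto the subspace of $\mathcal E$ on which they hold. Thus
$N-2m\leq\rank\Pi\leq N$.

Define $p(a)=(1-|a|^2)\norm{G_a\Pi}_F^2$ and $H(a)=\tr[\Pi(G_a+G_a^*-I)]$. The
identity $G_a+G_a^*-I=G_a^*(I-|a|^2A^\T A)G_a$ gives
\begin{equation}
H(a)=p(a)+\frac{|a|^2}{1-|a|^2}\tr(\Pi E_a).
\label{eq:H}
\end{equation}
The function $H$ is harmonic and nonnegative on the closed disc. It is therefore
the Poisson integral of a positive measure $\nu$ on the circle, and
\[
\int e^{ik\phi}\,d\nu(\phi)=\tr(\Pi A^k),\qquad k\geq0 .
\]
This measure has mass $\rank\Pi$ and is the frequency distribution of the
resolved directions. Multiplying $(X_k,Y_k)$ by $(-1)^k$ replaces $A$ by $-A$,
preserves $\sigma$, $\Gamma$, and $\Pi$, and rotates $\nu$ by $\pi$. Estimates
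near frequency $\pi$ therefore follow from estimates near frequency $0$.

\subsection{Dissipation and history-length constraints}

\begin{proposition}[Dissipation per unit frequency]
\label{prop:dissipation}
For every $|a|<1$, $\tr(\Pi E_a)\leq m/\theta$. Moreover, there is an orthogonal
projection $\Pi_a\preceq\Pi$ in $\mathbb C^r$ with
\[
\rank(\Pi-\Pi_a)\leq c_\eps m,\qquad \tr(\Pi_aE_a)\leq m(\Lambda+\eps).
\]
\end{proposition}

\begin{proof}
Let $D_0=\Gamma^{1/2}E_a\Gamma^{1/2}$. Proposition~\ref{prop:trace}(ii) with
$h(w)=w$ gives $\tr D_0\leq m$. The first claim follows from
$\theta\Pi\preceq\Gamma$.

Next truncate the eigenvalues of $D_0$ by setting
$D=\min\{D_0,\eps^2\theta^2\}$. Then $\rank(D_0-D)\leq m/(\eps\theta)^2$ and
$\tr D^2\leq\eps^2\theta^2m$. Let $h'$ vanish on $[0,(1-\eps)\theta]$, equal
$1/w$ for $w\geq\theta$, and be linear in between. Then $h(1)=\Lambda+\eps/2$,
and $\ell=1/(\eps\theta^2)$ is allowed. Hence
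\[
\tr(\Gamma^{-1}D)\leq\tr[h'(\Gamma)D]\leq m(\Lambda+\eps).
\]
Let $\Pi_a$ project onto the vectors $x$ in the range of $\Pi$ with
$(D_0-D)\Gamma^{-1/2}x=0$. Then
$\tr(\Pi_aE_a)=\tr(\Gamma^{-1/2}\Pi_a\Gamma^{-1/2}D)\leq\tr(\Gamma^{-1}D)$.
\end{proof}

The second constraint is a time--bandwidth bound in the spirit of Landau
\cite{Landau}. Accurate sensors can separate frequencies much closer than $1/L$,
so such a bound is not automatic. The proof shows that the gain is only
logarithmic in the entropy produced during the history.

\begin{proposition}[Directions per unit frequency]
\label{prop:window}
Let $1/L\leq s\leq1$, $\xi=\eps^2s$, and $a=\sqrt{1-\xi}\,e^{i\omega}$ with
$|\sin\omega|\leq s$. Then
\[
p(a)\leq(1+c\eps)mL+\frac{c\eps N}{s}
+\frac{c_\eps m}{s}\log(2+Ls+L\sigma).
\]
\end{proposition}

\begin{proof}
By symmetry assume $\cos\omega\geq0$, so that $|1-a|\leq cs$. For a vector
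polynomial $g(z)=\sum g_kz^k$, write $[g]^2=\sum_k\norm{g_k}_\Delta^2$.

\emph{Step 1: a representation of the resolved vectors.}
Let $x$ be real and in the range of $\Pi$. Set $x_L=0$ and $x_k=b_k+Ax_{k+1}$, so
that $x_0=\operatorname{Cov}(X_0,U_x)=x$. Then
\[
\sum_kb_k^\T X_{-k}=x^\T X_0+\sum_{k\geq1}x_k^\T(X_{-k}-A^\T X_{-k+1}).
\]
The differences on the right have covariance $\Delta$ and are independent of one
another and of $X_0$. The polynomial $\mathbf x(z)=\sum x_kz^k$ thus satisfies
$[\mathbf x]^2\leq\operatorname{Var}U_x\leq\norm x^2/\theta$. It also satisfies
$zb(z)=(z-A)\mathbf x(z)+Ax$.

Put $n=\max\{1,\lfloor\eps/(s+\sigma)\rfloor\}$ and
$\chi(z)=n^{-1}\sum_{k<n}z^k$. Writing $z-A=(z-1)+(I-A)$ gives
\[
z\chi(z)\chi(A)b(z)
=\frac1n\bigl[(z^n-1)\chi(A)+\chi(z)(I-A^n)\bigr]\mathbf x(z)
+\chi(z)\chi(A)Ax .
\]
By Proposition~\ref{prop:entropy}(iii), the first term has norm $[\,\cdot\,]$ at
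most $c\sqrt{1+\sigma}\norm x/n$. The second has norm at most $\norm x/n$,
because $\sum_k\norm{A^kx}_\Delta^2\leq\norm x^2$.

Since $b(\pm1)=0$, the quotient $d(z)=\chi(z)\chi(A)b(z)/(1-z^2)$ is a
polynomial. Its degree is less than $L'=L+n-1\leq(1+\eps)L$. Its coefficients
lie in $\mathcal B=\chi(A)\operatorname{range}C^\T$, which has dimension at most
$m$. They are partial sums of alternate coefficients of the numerator, so
\[
\chi(A)^2x=\sum_{k<L'}A^k(I-A^2)d_k,\qquad
[d]\leq\gamma\norm x,\qquad \gamma=c\sqrt{1+\sigma}\,L/n .
\]

\emph{Step 2: a comparison Gramian.}
Let the columns of $D$ be a $\Delta$-orthonormal basis of $\mathcal B$. Define
\[
F=\gamma(I-A^2)D,\qquad \tau^2=1-\eps\xi,\qquad
\Omega=\sum_{k\geq0}\tau^{2k}A^kFF^\T(A^k)^\T .
\]
The pair $(\tau A,\Omega)$ is admissible. Step 1 writes $\chi(A)^2x$ as
$\sum_{k<L'}A^kFw_k$ with $\sum\norm{w_k}^2\leq\norm x^2$. Therefore
\[
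M:=\chi(A)^2\,\Pi\,(\chi(A)^2)^\T\preceq\tau^{-2L'}\Omega .
\]
The identity
\begin{equation}
I-A^2=\Delta-2iJA
\label{eq:key}
\end{equation}
and Proposition~\ref{prop:entropy} give
$FF^\T\preceq c\gamma^2(1+\sigma)(Q+\sigma I)$. Now
$\sum_kA^kQ(A^k)^\T=I$, $1-\tau^2\geq\eps^3/L$, and
$L/n\leq2L(s+\sigma)/\eps$. It follows that
$\norm\Omega\leq c_\eps(2+Ls+L\sigma)^5$.

\emph{Step 3: the trace inequality.}
Apply Proposition~\ref{prop:trace}(ii) to $(\tau A,\Omega)$ at the point
$a/\tau$. Use $h(w)=\log(1+w/(\eps\tau^{2L'}))$, $\ell=0$, and the full matrix
$\Omega^{1/2}E\Omega^{1/2}$. Operator monotonicity of $w/(w+1)$ and
$M\preceq I$ give the first inequality below, and
$I-\tau^2A^\T A\succeq\eps\xi I$ gives the second:
\[
\Omega h'(\Omega)\succeq M(M+\eps I)^{-1}\succeq\frac{M}{1+\eps},
\qquad E\succeq(1-\eps)\eps\xi^2\,G_a^*G_a .
\]
Also $h(\norm\Omega)\leq L'\log\tau^{-2}+\log(1+\norm\Omega/\eps)$. Hence
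\begin{equation}
\xi\norm{G_a\chi(A)^2\Pi}_F^2
\leq(1+c\eps)mL+\frac{c_\eps m}{s}\log(2+Ls+L\sigma).
\label{eq:filtered}
\end{equation}

\emph{Step 4: removal of the filter.}
The polynomial $(1-\chi^2)/(1-z)$ has nonnegative coefficients with sum
$n-1\leq\eps/s$. Since $(I-A)G_a=\bar a^{-1}[I-(1-\bar a)G_a]$,
\[
\sqrt\xi\,\norm{G_a(I-\chi(A)^2)\Pi}_F
\leq c\eps^2\sqrt{N/s}+c\eps\sqrt{p(a)} .
\]
Combine this with Eq.~\ref{eq:filtered} by the triangle inequality, absorb the
last term, and square.
\end{proof}

\section{General upper bound on space--time exchange}
\label{sec:upper}

The mass of $\nu$ is now estimated in three ranges of $|\sin\phi|$. A coarse
bound handles intermediate frequencies. The slow and fast ranges produce the
two terms of Eq.~\ref{eq:ratio}.

\begin{proposition}[Intermediate frequencies]
\label{prop:middle}
For $0<\kappa_1\leq\kappa_2\leq1$,
\[
\nu\{\kappa_1\leq|\sin\phi|\leq\kappa_2\}
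\leq cm\log(2\kappa_2/\kappa_1)+c\sqrt{m\sigma/\kappa_1}.
\]
\end{proposition}

\begin{proof}
For $g$ analytic near the closed disc, put
\[
|g|_1=\norm{\Delta^{1/2}g(A)\Pi}_F,\qquad
|g|_2^2=\int|g|^2d\nu-\norm{g(A)\Pi}_F^2 .
\]
The second quadratic form is nonnegative by the dilation theorem, so both
quantities are seminorms. Let $k_a(z)=(1-az)^{-1}$ with $0\leq a<1$. Then
$\int|k_a|^2d\nu=H(a)/(1-a^2)$, and Eq.~\ref{eq:H} and
Proposition~\ref{prop:dissipation} give
\[
|k_a|_1^2\leq\frac{cm}{1-a},\qquad |k_a|_2^2\leq\frac{cm}{(1-a)^2}.
\]
For $0<\kappa\leq1/4$, set $a=1-\kappa$, $b=1-2\kappa$, and
\[
u=ak_a-bk_b=\frac{\kappa}{(1-az)(1-bz)},\qquad
g=(1-z^2)u=-\frac{\kappa}{ab}k_0-\frac{1-a^2}{a}k_a+\frac{1-b^2}{b}k_b .
\]
Then $|u|_1\leq c\sqrt{m/\kappa}$, $\norm{u(A)}\leq1/\kappa$,
$|g|_1\leq c\sqrt{m\kappa}$, and $|g|_2\leq c\sqrt m$. By Eq.~\ref{eq:key} and
the Cauchy--Schwarz inequality,
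\[
\norm{g(A)\Pi}_F^2
\leq|g|_1\bigl(|u|_1+2\norm{\Delta^{-1/2}J}_F\norm{u(A)}\bigr)
\leq cm+c\sqrt{m\sigma/\kappa}.
\]
The same bound therefore holds for $\int|g|^2d\nu$. On
$\kappa\leq|\phi|\leq\min\{8\kappa,\pi/2\}$, the modulus $|g(e^{i\phi})|$ exceeds
a positive absolute constant. Sum over dyadic
$\kappa\in[\kappa_1/8,2\kappa_2]$ with $\kappa\leq1/4$, and use the symmetry
between the frequencies $0$ and $\pi$.
\end{proof}

\begin{proposition}[Slow frequencies]
\label{prop:slow}
Let $s\in[1/L,1]$ satisfy $\Lambda\sigma\leq mL^2y(s)$. For $0<\kappa\leq1$,
\[
\nu\{|\sin\phi|\leq\kappa\}\leq(1+c\eps)mL\eta(s)+c\eps N
+cm\log(2+L\kappa)+c_\eps m\log(2m).
\]
\end{proposition}

\begin{proof}
Put $\kappa_1=s/\eps^2$. By Eq.~\ref{eq:Phi-facts}, $\sigma\leq cmL^2s^3$.
Proposition~\ref{prop:middle} therefore bounds any mass between $\kappa_1$ and
$\kappa$ by $cm\log(2+L\kappa)+c\eps mLs$. It remains to bound
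$\nu\{|\sin\phi|\leq\kappa_1\}$.

Let $\xi=\eps^2s$, $\rho=\sqrt{1-\xi}$, and $a=\rho e^{i\omega}$, and regard $p$
as a function of $\omega$. Then $\avg p\leq N$. Let
$\mathcal A=\{|\sin\omega|\leq2\kappa_1\}$, which has normalized measure at most
$2\kappa_1$. If $|\sin\phi|\leq\kappa_1$, the kernel $\mathcal P_{\rho e^{i\phi}}$
has mass at most $c\xi/\kappa_1\leq c\eps$ outside $\mathcal A$. Thus
Eq.~\ref{eq:H} and Proposition~\ref{prop:dissipation} give
\begin{equation}
\nu\{|\sin\phi|\leq\kappa_1\}\leq\avg{p\mathbf 1_{\mathcal A}}+c\eps N+c_\eps m .
\label{eq:mass}
\end{equation}

Let $t(\omega)=\xi\norm{\Delta^{-1/2}JG_a}_F^2$. Parseval's identity and
Proposition~\ref{prop:entropy}(i) give
$\avg t=\xi\sum_k\rho^{2k}\norm{\Delta^{-1/2}JA^k}_F^2\leq\sigma/2$. From
$\rho AG_a=e^{i\omega}(G_a-I)$ one obtains
\[
\rho\tr(\Pi_aG_a^*JG_a)=\sin\omega\,\norm{G_a\Pi_a}_F^2
-\operatorname{Im}\bigl[e^{i\omega}\tr(\Pi_aG_a^*)\bigr].
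\]
Multiply by $\xi$. By the Cauchy--Schwarz inequality, the left side has modulus at
most $\sqrt{t\tr(\Pi_aE_a)}$, and the last term has modulus at most
$\sqrt{\xi Np}$. Also $\xi\norm{G_a\Pi_a}_F^2\geq p-c_\eps m/\xi$, because
$\norm{G_a}\leq2/\xi$. Consequently,
\[
|\sin\omega|\,p\leq\sqrt{m(\Lambda+\eps)t}+\sqrt{\xi Np}
+c_\eps m|\sin\omega|/\xi .
\]
Multiply by $v_s|\sin\omega|$, average over $\mathcal A$, and apply the
Cauchy--Schwarz inequality again. Since $v_s\sin^2\omega\leq s^2$, the result is
\begin{equation}
\begin{aligned}
\avg{v_s\sin^2\omega\,p\mathbf 1_{\mathcal A}}
&\leq\sqrt{y(s)/2}\left(\sqrt{m(\Lambda+\eps)\sigma/2}+\sqrt\xi\,N\right)
+c_\eps ms^2\\
&\leq(1+c\eps)mL\,y(s)/2+s^2(c\eps N+c_\eps m).
\end{aligned}
\label{eq:first-half}
\end{equation}

Let $w=(s^2-\sin^2\omega)_+$, so that $\avg w\leq s^3$.
Proposition~\ref{prop:window} gives
\begin{equation}
\avg{wp}\leq(1+c\eps)mL\avg w
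+s^2\bigl[c\eps N+c_\eps m\log(2+Ls+L\sigma)\bigr].
\label{eq:second-half}
\end{equation}
The two weights satisfy $v_s\sin^2\omega+w=s^2$. Multiplying this identity by
$v_s$, which equals one on the support of $w$, gives
$y(s)/2+\avg w=s^2\eta(s)$. Adding Eqs.~\ref{eq:first-half}
and~\ref{eq:second-half} therefore yields
\[
\avg{p\mathbf 1_{\mathcal A}}\leq(1+c\eps)mL\eta(s)+c\eps N
+c_\eps m\log(2+Ls+L\sigma).
\]
Because $L\sigma\leq cm(Ls)^3$, the last term is at most
$\eps mLs+c_\eps m\log(2m)$. Substitution in Eq.~\ref{eq:mass} finishes the proof.
\end{proof}

\begin{proposition}[Fast frequencies near equilibrium]
\label{prop:fast}
If $L\geq c_\eps$ and $\sigma\leq mL^{-1+\eps/2}$, then
\[
\nu\{|\sin\phi|>L^{-1+3\eps}\}\leq\frac{m\log L}{\delta}+c\eps N+c_\eps m .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: two rational functions.}
Let $d=\delta/(1+\eps)$ and $\theta_0=(\theta+\vartheta(d))/2<\theta$. Let $f$ be
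the product of the factors $f_{a_j}$ with $a_j=\tanh(jd)$, over the integers $j$
with $2|j|d\leq(1-\eps)\log L$. Its degree is $k\leq1+\delta^{-1}\log L$, and
$1-a_j^2\geq L^{-1+\eps}$. With $1-b^2=L^{-1+2\eps}$, define the high-pass filter
\[
\psi(z)=\frac{1-f_b(z)f_{-b}(z)}{2}=\frac{(1+b^2)(1-z^2)}{2(1-b^2z^2)} .
\]
We have $f(\tanh t)=\prod_j\tanh(t-jd)$. For $2|t|\leq(1-\tfrac32\eps)\log L$, the
product of the factors omitted from Eq.~\ref{eq:elliptic} tends uniformly to
one. Hence $f^2\leq\theta_0$ in this range when $L$ is large. For all other $t$,
$\psi(\tanh t)\leq4L^{-\eps/2}$. Therefore
\begin{equation}
(f\psi)^2\leq\theta_0\psi^2+16L^{-\eps}\qquad\text{on }[-1,1].
\label{eq:scalar}
\end{equation}

\emph{Step 2: comparison with the symmetric part.}
Let $A_0=(A+A^\T)/2$. For real $a$,
\[
f_a(A)-f_a(A_0)=i(1-a^2)(I-aA_0)^{-1}JG_a .
\]
Since $E_a\preceq I$, its Frobenius norm is at most $\sqrt{2\sigma/(1-a^2)}$. For
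every factor in $f$ and $\psi$ this is at most $\sqrt{2m}\,L^{-\eps/4}$. All the
factors are contractions, so telescoping shows that for large $L$,
\begin{equation}
\norm{\psi(A)-\psi(A_0)}_F\leq\sqrt m,\qquad
\norm{(f\psi)(A)-(f\psi)(A_0)}_F\leq\sqrt m .
\label{eq:perturb}
\end{equation}

\emph{Step 3: approximate commutation.}
Let $F=(f_bf_{-b})(A)$. By Proposition~\ref{prop:trace}(i), $\Gamma-F\Gamma F^\T$
has at most $2m$ positive eigenvalues. Its norm is at most one, and its trace
$\tr[\Gamma(I-F^\T F)]$ is nonnegative. Its trace is thus at most $2m$ and its
squared Frobenius norm at most $4m$. The identity
\[
\Gamma F-F\Gamma=(\Gamma-F\Gamma F^\T)F-F\Gamma(I-F^\T F)
\]
gives $\norm{\Gamma\psi(A)-\psi(A)\Gamma}_F\leq2\sqrt m$. Put
$g(w)=\min\{w,\theta\}/\sqrt\theta$. This function is Lipschitz, so comparing
entries in an eigenbasis of $\Gamma$ gives
$\norm{g(\Gamma)\psi(A)-\psi(A)g(\Gamma)}_F\leq c\sqrt m$. Note that
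$g(\Gamma)^2\preceq\Gamma$ and $g(\Gamma)\Pi=\sqrt\theta\,\Pi$.

\emph{Step 4: counting.}
Let $\Pi'$ project onto the vectors $x$ in the range of $\Pi$ with
$Z_f\psi(A)^\T x=0$. Then $\rank(\Pi-\Pi')\leq mk$. Put
$\mu=\norm{\psi(A)^\T\Pi'}_F$. Step 3, Proposition~\ref{prop:trace}(i), and
Eqs.~\ref{eq:scalar}--\ref{eq:perturb} give, in turn,
\[
\sqrt\theta\,\mu-c\sqrt m
\leq\norm{\Gamma^{1/2}\psi(A)^\T\Pi'}_F
\leq\norm{(f\psi)(A)^\T\Pi'}_F
\leq\sqrt{\theta_0}\,\mu+2\sqrt m+4L^{-\eps/2}\sqrt N .
\]
Hence $\mu\leq c_\eps(\sqrt m+L^{-\eps/2}\sqrt N)$. Since $\norm{\psi(A)}\leq1$,
for large $L$ we obtain
\[
\int\operatorname{Re}\psi\,d\nu=\tr[\Pi\psi(A)]\leq mk+\sqrt N\mu
\leq mk+\eps N+c_\eps m .
\]
On the circle, $\operatorname{Re}\psi\geq0$ and
$|1-\psi(e^{i\phi})|\leq(1-b^2)/|\sin\phi|$. Thus
$\operatorname{Re}\psi\geq1-L^{-\eps}$ on the set in the statement, and the claim
follows.
\end{proof}

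\begin{theorem}[Upper bound on the number of replaced sensors]
\label{thm:upper}
Fix $\theta\in(0,1)$ and $\eps>0$. Every system, in any state dimension and for
any $Q\succ0$ and $R\succ0$, satisfies
\[
N_\theta\leq(1+\eps)\,m\left[L\,\Phi\!\left(\frac{\Lambda\sigma}{mL^2}\right)
+\frac{\log L}{\delta}\right]+c_\eps m\log(2m)
\qquad\text{for all }L\geq1 .
\]
\end{theorem}

\begin{proof}
Since $N\leq mL$, assume that $L\geq c_\eps$ and $\Lambda\sigma<mL^2$. Let $s$ be
the least number in $[1/L,1]$ with $\Lambda\sigma\leq mL^2y(s)$. Then
$L\eta(s)\leq L\Phi(\Lambda\sigma/(mL^2))+2$.

If $Ls\geq\eps^{-1}\log L$, use Proposition~\ref{prop:slow} with $\kappa=1$. Its
term $cm\log(2+L)$ is at most $c\eps mL\eta(s)$.

Otherwise $\sigma\leq c_\eps m(\log L)^3/L\leq mL^{-1+\eps/2}$. Add
Proposition~\ref{prop:fast} to Proposition~\ref{prop:slow} with
$\kappa=L^{-1+3\eps}$. Here $cm\log(2+L\kappa)\leq c\eps m\log L$.

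In both cases
$N-2m\leq(1+c\eps)m\mathcal R+c\eps N+c_\eps m\log(2m)$. Absorb $c\eps N$ on the
left and rescale $\eps$.
\end{proof}

The sensor noise does not appear in the bound. Once the right-hand side is
smaller than the number of reference directions, no change in the placement or
accuracy of the $m$ sensors can restore exchange at that history length.

\section{Dynamics that attain the bound}

This section builds one single-sensor system for each term of
Eq.~\ref{eq:ratio} and then observes both through a common sensor. A
\emph{filter} $u$ produces the statistic $\sum_{k\geq0}u(k)Y_{-k}$. If $Y$ has
spectral density $g$, this statistic has variance $\avg{|\hat u|^2g}$, where
$\hat u(\omega)=\sum_ku(k)e^{-ik\omega}$. Put
$w_t(\omega)=t^2/(t^2+\sin^2\omega)$. The symbol $\theta_1$ denotes a number
larger than $\theta$ that depends only on $\theta$ and $\eps$.

\subsection{Band-limited transport}

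The first system is assembled from pieces of damped cyclic shifts. The period
near frequency $\omega$ is about $Lv_s(\omega)$, so the frequencies that are
expensive in entropy use only the most recent part of the history.

\begin{proposition}[Transport block]
\label{prop:transport}
Let $0<s\leq1$ and $Ls\geq c_\eps$. For each positive integer
$n\leq(1-c\eps)L\eta(s)$ there is an $n$-dimensional state process with
$\sigma\leq(1+c\eps)L^2y(s)/\Lambda$ and a noiseless scalar output
$Y^{\mathrm{tr}}$ of spectral density at most $c_\eps w_s$. For every $x$, some
filter $u$ supported in $[0,L)$, with $\norm u\leq c_\eps\norm x$, estimates
$x^\T X_0$ from $Y^{\mathrm{tr}}$ with mean-square error at most
$(1-\theta_1)\norm x^2$.
\end{proposition}

\begin{proof}
\emph{Construction.}
Divide the circle into $2\lceil1/(\eps s)\rceil$ equal arcs, one centered at $0$.
Keep those whose centers satisfy $|\sin\omega|\leq s/\eps$, and shrink each about
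its center by the factor $1-\eps$. This leaves at most $c_\eps$ bands
$\mathcal I$, separated by at least $\eps^2s$. Put $\theta'=\theta^{1-\eps}$. For
each band define $T=T_{\mathcal I}$ and $\rho=\rho_{\mathcal I}$ by
\[
T=\Bigl\lfloor\frac{L\min_{\mathcal I}v_s}{1+\eps}\Bigr\rfloor\geq\frac{L}{c_\eps},
\qquad \rho^{2(1+\eps)T}=\theta' .
\]
The band contributes the eigenvalues $\lambda_j=\rho e^{i\omega_j}$ with
$\omega_j\in\mathcal I\cap(2\pi/T)\mathbb Z$.

The function $\log v_s$ is $(2/s)$-Lipschitz, so it varies by at most $c\eps$ on
an arc. The discarded arcs contribute at most $c\eps s$ to $\avg{v_s}$. There are
therefore at least $(1-c\eps)L\eta(s)$ eigenvalues. Their set is closed under
conjugation and contains a real number, so it has a conjugation-invariant subset
of size $n$. Let $A$ be real and normal with this spectrum, and let $Q=I-AA^\T$.
Proposition~\ref{prop:entropy}(i) and
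$\rho^2/(1-\rho^2)\leq1/\log\rho^{-2}$ give
\[
\sigma\leq\frac{2(1+\eps)}{(1-\eps)\Lambda}
\sum_{\mathcal I}T_{\mathcal I}\sum_{\omega_j\in\mathcal I}\sin^2\omega_j
\leq\frac{(1+c\eps)L^2y(s)}{\Lambda}+c_\eps Ls^2 .
\]
The last term is the Riemann-sum error. It is absorbed because $Ls\geq c_\eps$.

The complex modal coordinates $\zeta_j(k)$ are mutually uncorrelated processes
with spectral densities $\mathcal P_{\lambda_j}$. Set
$Y^{\mathcal I}=T^{-1/2}\sum_{\omega_j\in\mathcal I}\zeta_j$ and
$Y^{\mathrm{tr}}=\sum_{\mathcal I}Y^{\mathcal I}$, which is real. The spectral
density of $Y^{\mathcal I}$ satisfies
\begin{equation}
g_{\mathcal I}(\omega)\leq\sum_{l\in T\mathbb Z}\rho^{|l|}e^{il\omega}\leq c,
\qquad
g_{\mathcal I}(\omega)\leq
\frac{c_\eps s}{L\operatorname{dist}(\omega,\mathcal I)^2}.
\label{eq:comb}
\end{equation}
The first bound comes from including all $T$ frequencies of the cyclic shift. The
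second comes from summing at most $cLs$ Poisson kernels. Together they give the
stated bound on the spectral density.

\emph{Estimator.}
Write the target as $\Xi=\sum_jx_j\zeta_j(0)$. For each band let $\chi$ be the
convolution of $\mathbf 1_{[0,T)}$ with the uniform probability on
$\{0,\ldots,\lceil\eps T\rceil-1\}$. It is supported in $[0,(1+\eps)T)$, and
$\sum_l\chi(k+lT)=1$. Define
\[
u_{\mathcal I}(k)=\rho^{-k}\chi(k)\,T^{-1/2}
\sum_{\omega_j\in\mathcal I}x_je^{i\omega_jk},\qquad
U_0=\sum_{\mathcal I}\sum_ku_{\mathcal I}(k)Y^{\mathcal I}_{-k}.
\]
Parseval's identity on $\mathbb Z/T\mathbb Z$ gives
$\mathbb E[\Xi\overline{U_0}]=\norm x^2$ and
$\norm{u_{\mathcal I}}\leq c\norm x$. The first bound in Eq.~\ref{eq:comb} gives
\[
\mathbb E|U_0|^2\leq\sum_{\mathcal I}\sum_{k<T}
\Bigl(\sum_l|u_{\mathcal I}(k+lT)|\Bigr)^2\leq\frac{\norm x^2}{\theta'} .
\]
Hence $\mathbb E|\Xi-\theta'U_0|^2\leq(1-\theta')\norm x^2$.

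Apply the filter $u=\theta'\sum_{\mathcal I}u_{\mathcal I}$ to
$Y^{\mathrm{tr}}$. The result differs from $\theta'U_0$ by the responses of
$u_{\mathcal I}$ to the other bands $\mathcal I'$. The window $\rho^{-k}\chi(k)$
has squared increments summing to at most $c_\eps/L$. Its spectral energy outside
$|\omega|<\eps^2s/2$ is thus at most $c_\eps/(Ls^2)$. By the Cauchy--Schwarz
inequality over $j$, the energy of $\hat u_{\mathcal I}$ at distance at least
$\eps^2s/2$ from $\mathcal I$ is at most $c_\eps\norm x^2/(Ls)$. Every frequency
is this far from $\mathcal I$ or from $\mathcal I'$. Equation~\ref{eq:comb}
therefore gives
$\avg{|\hat u_{\mathcal I}|^2g_{\mathcal I'}}\leq c_\eps\norm x^2/(Ls)$. For large
$Ls$ the claim holds with $\theta_1=(\theta+\theta')/2$.
\end{proof}

\subsection{Equilibrium relaxation}

The second system has nearly geometric relaxation times, the spacing familiar
from Zolotarev's problem. The desired estimate covariance is chosen first, and
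the sensor is recovered from the Riccati equation.

\begin{proposition}[Equilibrium block]
\label{prop:equilibrium}
Let $L\geq c_\eps$, $q=L^{-1+\eps}$, and $L_1=\lceil L^{1-\eps/2}\rceil$. For each
positive integer $n\leq(1-2\eps)\delta^{-1}\log L$ there is an $n$-dimensional
single-sensor system with $\sigma=0$ and $\Gamma_{L_1}\succeq\theta_1I$. The
spectral density $g$ of its output $Y^{\mathrm{eq}}$ satisfies
$g(0)w_q/c\leq g\leq2g(0)$.
\end{proposition}

\begin{proof}
Let $d=(1+\eps)\delta$, and let $j$ run from $-(n-1)/2$ to $(n-1)/2$ in unit
steps. Set $A=\operatorname{diag}(\tanh jd)$, so that $Q=I-A^2\succeq qI$. Since
$\vartheta(d)>\theta$, Eq.~\ref{eq:elliptic} shows that a positive multiple
$\Omega$ of the Toeplitz matrix $[\sech((j-l)d)]_{j,l}$ has spectrum in a compact
subinterval of $(\theta,1)$. This interval depends only on $\theta$ and $\eps$.

The addition formula for $\cosh$ shows that $\Omega-A\Omega A$ is a positive
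multiple of $[\sech(jd)\sech(ld)]_{j,l}$, which has rank one. Put $P_+=I-\Omega$
and $P_-=AP_+A+Q=I-A\Omega A$. Then $P_+^{-1}-P_-^{-1}=C^\T C$ for a row vector
$C$. With this sensor and $R=1$, the matrix $P_+$ is a fixed point of the
filtering Riccati recursion.

Run the corresponding constant-gain filter for $L_1$ steps from the estimate zero.
Its error covariance is $P_++F^{L_1}\Omega(F^{L_1})^\T$, where $F=P_+P_-^{-1}A$.
Since $Q\succeq qP_-$,
\[
FP_+F^\T=P_+P_-^{-1}(P_--Q)P_-^{-1}P_+\preceq(1-q)P_+ .
\]
Thus $\Gamma_{L_1}\succeq\Omega-c_\eps(1-q)^{L_1}I\succeq\theta_1I$ for large $L$.

Finally, $g=1+\sum_jC_j^2\mathcal P_{\tanh jd}$. The reflection $j\mapsto-j$
preserves $P_\pm$, so $C_j^2=C_{-j}^2$ and $g$ has period $\pi$. Each kernel is
maximal at $0$ or $\pi$, which gives $g\leq2g(0)$. On $|\omega|\leq\pi/2$, each
kernel is at least $w_q/c$ times its value at $0$, which gives the lower bound.
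\end{proof}

\subsection{Superposition on a common sensor}

\begin{theorem}[Attainment of the exchange ratio]
\label{thm:lower}
Fix $\theta\in(0,1)$ and $\eps>0$. Let $m,L\geq1$ and $\bar\sigma\geq0$. For every
positive integer
\[
N\leq(1-\eps)\,m\,\mathcal R(L,\bar\sigma/m)-c_\eps m
\]
there is a system with state dimension $N$, $m$ sensors, and
$\sigma\leq\bar\sigma$, for which $\Gamma_L\succeq\theta I$.
\end{theorem}

\begin{proof}
Entropy production adds over independent subsystems. Splitting $N$ into $m$ nearly
equal parts therefore reduces the problem to $m=1$. We may assume $L\geq c_\eps$,
and it suffices to obtain the factor $1-c\eps$. If $\bar\sigma=0$, use
Proposition~\ref{prop:equilibrium}. Otherwise choose $s$ with
\[
y(s)=\min\Bigl\{1,\frac{\Lambda\bar\sigma}{(1+c\eps)L^2}\Bigr\},
\]
so that the transport block respects the budget. Concavity of $\Phi$ gives
$\eta(s)\geq(1-c\eps)\Phi(\Lambda\bar\sigma/L^2)$.

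If $Ls<c_\eps$, the transport term is bounded and the equilibrium block suffices.
If $Ls>\eps^{-1}\log L$, the logarithmic term is at most $c\eps L\eta(s)$. The
transport block then suffices, with a small positive measurement noise. In the
remaining range, split $N$ between independent blocks of the two kinds. If both
are needed, observe
\[
Y=Y^{\mathrm{tr}}+\beta Y^{\mathrm{eq}},\qquad \beta^2g(0)=\beta_0,
\]
where $\beta_0>0$ is small in terms of $\theta$ and $\eps$. The second signal adds
variance at most $2\beta_0\norm u^2\leq c_\eps\beta_0\norm x^2$ to a transport
estimate.

To control the opposite interference, we show that every filter $u$ supported in
$[0,L_1)$ satisfies
\begin{equation}
\avg{|\hat u|^2w_s}\leq c\,sL_1\avg{|\hat u|^2w_q}.
\label{eq:weights}
\end{equation}
Here $sL_1\leq1\leq qL_1$. Where $|\sin\omega|\geq1/L_1$, we have
$w_s\leq2(sL_1)^2w_q$. For the other frequencies, let
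$\chi(\omega)=L_1^{-1}\sum_{k<L_1}e^{-2ik\omega}$. Then $|\chi|\geq2/\pi$ on this
set, and $|\chi|^2\leq2w_q$ everywhere. The product $\hat u\chi$ has at most
$3L_1$ Fourier coefficients. On this set, therefore,
\[
|\hat u|^2\leq c|\hat u\chi|^2\leq cL_1\avg{|\hat u\chi|^2}
\leq cL_1\avg{|\hat u|^2w_q}.
\]
Since $\avg{w_s}\leq s$, Eq.~\ref{eq:weights} follows.

The optimal equilibrium filter of length $L_1$ satisfies
$\avg{|\hat u|^2g}\leq\norm x^2$. When $u/\beta$ is applied to $Y$,
Eq.~\ref{eq:weights} shows that the transport signal adds variance at most
$c_\eps sL_1\norm x^2/\beta_0$. This tends to zero, because
$sL_1\leq c_\eps L^{-\eps/2}\log L$.

Estimate a joint direction by the sum of the two block estimates. Without
interference the errors are independent, with total variance at most
$(1-\theta_1)\norm x^2$. Taking first $\beta_0$ small and then $L$ large keeps the
actual mean-square error below $(1-\theta)\norm x^2$. Hence
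$\Gamma_L\succeq\theta I$.
\end{proof}

Every whitened propagator in this construction is normal. Theorem~\ref{thm:upper}
covers non-normal propagators as well, so for fixed $m$ they cannot improve the
leading-order exchange ratio at a given entropy production.

\section{Consequences for the exchange length}

Fix $m$, $\alpha$, and $\lS$, and define $\theta,\Lambda,\delta$ by
Eq.~\ref{eq:constants}. Let $L_*(N,\bar\sigma)$ be the least exchange length over
all systems with $m$ sensors and $\sigma\leq\bar\sigma$, and over all references
for which $\KS$ has $N$ eigenvalues at least $\lS$.

\begin{corollary}[Shortest exchange length]
\label{cor:length}
Let $n=N/m\to\infty$, and allow $\bar\sigma$ to depend on $N$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{\textup{Equilibrium regime.}}
If $\bar\sigma\leq e^{-(\delta-o(1))n}$, in particular if $\bar\sigma=0$, then
\[
L_*=\exp\bigl[(\delta+o(1))N/m\bigr].
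\]
\item \textbf{\textup{Weakly driven regime.}}
If $\bar\sigma=o(N^2)$ and $n^{-1}\log(1/\bar\sigma)\to\gamma\in[0,\delta)$, then
\[
L_*\sim\frac{\pi^2}{12}\Bigl(1-\frac\gamma\delta\Bigr)^3
\frac{N^3}{m^2\Lambda\bar\sigma}.
\]
\item \textbf{\textup{Approach to the count bound.}}
If $m\Lambda\bar\sigma/N^2\to z\in(0,\infty)$, then $mL_*/N\to1/\eta(s)$, where
$s\in(0,1]$ is the unique solution of $y(s)=\min\{z,1\}\,\eta(s)^2$.
\end{enumerate}
In particular, $mL_*/N\to1$ if and only if $\liminf m\Lambda\bar\sigma/N^2\geq1$.
All statements remain true if the reference is required to be $\KS=\lS I$ with
$r=N$.
\end{corollary}

\begin{proof}
Consider a sequence of lengths $L$. By Theorem~\ref{thm:upper} and monotonicity of
$K_L$, eventually $L_*>L$ if $\limsup\mathcal R(L,\bar\sigma/m)/n<1$. By
Theorem~\ref{thm:lower}, eventually $L_*\leq L$ if
$\liminf\mathcal R(L,\bar\sigma/m)/n>1$, and a full-state reference can be used.
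Lengths below are rounded to integers.

For (i), take $L=e^{tn}$. If $0<t<\delta$, then $\bar\sigma L\to0$ and
$\mathcal R/n\to t/\delta<1$. If $t>\delta$, the logarithmic term alone suffices.

For (ii), take $L=t\pi^2mn^3/(12\Lambda\bar\sigma)$. The argument of $\Phi$ tends
to zero, and $\mathcal R/n\to t^{1/3}+\gamma/\delta$.

For (iii), take $L=tn$, so that $\mathcal R/n\to t\Phi(z/t^2)$. This is below one
for $t<1$. For $t=1/\eta(s)>1$, it is above or below one according as $z$ is above
or below $y(s)/\eta(s)^2$. By Eq.~\ref{eq:Phi-facts}, this quotient increases
strictly from $0$ to $1$. The criterion for $mL_*/N\to1$ follows from (iii), the
count bound, and monotonicity in $\bar\sigma$.
\end{proof}

As an illustration, take $\alpha\lS=1$, so that half of the variance must be
explained in each reference direction. Then $e^\delta\approx11.7$. At equilibrium
the shortest history grows, to exponential order, like $11.7^{N/m}$. A history of
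length close to $N/m$ requires about $1.44\,N^2/m$ nats of entropy production per
step. In regime (ii), the fraction $\gamma/\delta$ of the array is replaced by
relaxation, and only the remainder is paid for with entropy.

\section{Conclusion}

For stationary linear Gaussian systems with a fixed number of sensors and a fixed
accuracy, Eq.~\ref{eq:ratio} gives the number of spatial sensors that each temporal
sensor can replace, to leading order and at every level of entropy production. Two
mechanisms account for the whole exchange. Relaxation on separated time scales is
free but yields only logarithmically many directions. Transport yields more, up to
the measurement count, at the price described by $\Phi$. One sensor can use both
at once.

The scope of the result should be kept in view. Theorem~\ref{thm:upper} is a
necessary condition for any particular system, whereas Theorem~\ref{thm:lower}
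chooses the dynamics, the sensors, and the sensor noise to suit $L$. When $m$
grows, the two theorems are shown to match only if $\mathcal R/\log(2m)\to\infty$.
For a reference with unequal eigenvalues, the upper bound applies at each threshold
separately, and the exact joint limit is not determined here. Time reversal is
taken without sign changes, so for models containing momenta, $\sigma$ can differ
from the physical entropy production. Nonlinear and non-Gaussian systems are not
covered.

\end{document}
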